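\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[subsection]
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Bound on the Gradient of Multivariate Normal Log-Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the inequality of Dolgikh and Potanin, by which the gradient of the logarithm of the multivariate normal distribution function grows at most linearly. The proof consists of one change of variables and the Cauchy--Schwarz inequality. It yields closed-form coefficients which are continuous in the covariance matrix. The original inequality, with its recursively defined constant, follows by elementary algebra.
\end{abstract}

\section{Introduction}

The log-likelihoods of multivariate probit and sample selection models involve $\ln F$, where $F$ is the distribution function of an $m$-variate normal vector with mean $\mu$ and covariance matrix $\Sigma$. The gradient of $\ln F$ is a multivariate counterpart of the inverse Mills ratio. For $m=1$, a classical bound on it is due to \citet{Birnbaum1942}. For general $m$, bounds on the probabilities themselves were obtained by \citet{Steck1979} and \citet{Hashorva2003}. The main theoretical contribution of the article on the \textbf{mnorm} package \citep[Lemma 6.2.1]{DPa} is the inequality
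\begin{equation}\label{eq:target}
\left\|\nabla_{x}\ln F(x)\right\|_{2}\leq C_{m}(\Sigma)\left(1+\|x-\mu\|_{2}\right),
\end{equation}
where $C_{m}(\Sigma)$ is given by an explicit recursion. Its proof is an induction on the dimension which starts from a univariate Mills ratio inequality. Each step conditions on one component, chooses an interval whose length depends on $x$, and controls both a conditional probability and a marginal density on this interval. In later work, \citet[Lemma 8]{DPb} quote the bound in the $\ell_{1}$ norm and show, using the theorem of \citet{Prekopa1973}, that the Hessian of $\ln F$ is bounded. The latter fact also implies linear growth, but it rests on a deeper result and leaves the gradient at one point to be estimated.

Our aim is to prove (\ref{eq:target}) directly. An orthant does not change when it is dilated about its vertex. Differentiation with respect to the dilation factor expresses a second moment of the truncated normal vector through its first moment, and the Cauchy--Schwarz inequality then bounds both. This treats all dimensions at once and requires no Mills ratio inequality, no lower bound on $F$, and no log-concavity. Induction appears only in the algebraic check that the resulting coefficients are dominated by the recursive constant.

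The ingredients are classical. The two moment identities which we use can be read off from the formulas of \citet{Tallis1961} and \citet{Manjunath2021}, and \citet[Lemma 5.6.1]{DPa} themselves rescale a component in order to differentiate $F$ with respect to a variance. For $m=1$, our argument is essentially that of \citet{Birnbaum1942}. A similar second-moment estimate is standard for strongly log-concave densities \citep[Proposition 1]{Durmus2019}. Our contribution is to observe that this argument gives (\ref{eq:target}) in full. None of the cited results is assumed below.

The rest of the text has four parts. Section \ref{sec:mvn} fixes the notation. Section \ref{sec:formulas} derives the two identities. Section \ref{sec:bounds} proves the closed-form bound and deduces (\ref{eq:target}), as well as the accompanying bounds on the second derivatives and the derivatives with respect to $\Sigma$. Section \ref{sec:conclusion} concludes.

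\section{Multivariate normal distribution}\label{sec:mvn}

All vectors are rows, and inequalities between them are componentwise. Let $X\sim\text{N}(\mu,\Sigma)$ have $m$ components, where $\Sigma$ is positive definite, and put $\Omega=\Sigma^{-1}$ and $\|v\|_{\Omega}=\sqrt{v\Omega v^{T}}$. The density and the distribution function of $X$ are
\begin{equation}
f(y)=\frac{\exp\left(-\frac{1}{2}\|y-\mu\|_{\Omega}^{2}\right)}{\sqrt{(2\pi)^{m}\det(\Sigma)}},
\qquad
F(x)=\int_{y\leq x}f(y)\,dy>0.
\end{equation}

Fix $x\in\mathbb{R}^{m}$. Let $Y$ have the conditional distribution of $X-\mu$ given $X\leq x$, and write
\begin{equation}
r=\|x-\mu\|_{\Omega},\qquad R=\sqrt{\E\|Y\|_{\Omega}^{2}}<\infty.
\end{equation}

The bounds will be stated through the absolute row sums of $\Omega$ and their total:
\begin{equation}
s_{i}=\sum_{j=1}^{m}|\Omega_{ij}|,\qquad S=S(\Sigma)=\sum_{i=1}^{m}s_{i}.
\end{equation}

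Finally, the subscript $-i$ stands for all indices other than $i$. For $m\geq2$, the regression coefficients of $X_{-i}$ on $X_{i}$ and the (positive definite) conditional covariance matrix are
\begin{equation}
b^{(i)}=\frac{\Sigma_{i,-i}}{\Sigma_{ii}},\qquad
\Sigma_{c}^{(i)}=\Sigma_{-i,-i}-\frac{\Sigma_{-i,i}\Sigma_{i,-i}}{\Sigma_{ii}}.
\end{equation}

\section{Formulas for the derivatives}\label{sec:formulas}

\subsection{Facts from linear algebra}

For all vectors $u$ and $v$, we have:
\begin{align}
|u\Omega v^{T}|&\leq\|u\|_{\Omega}\|v\|_{\Omega},\label{eq:a1}\\
\|v\|_{\Omega}&\leq\sqrt{S}\,\|v\|_{\infty},\label{eq:a2}\\
\|u\Omega\|_{1}&\leq\sqrt{S}\,\|u\|_{\Omega}.\label{eq:a3}
\end{align}
Here (\ref{eq:a1}) is the Cauchy--Schwarz inequality, and (\ref{eq:a2}) is a termwise estimate of $\sum_{i,j}\Omega_{ij}v_{i}v_{j}$. Together they give (\ref{eq:a3}) if $v$ is the vector of the signs of $u\Omega$.

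\subsection{Cumulative distribution function}

In this section, we obtain two identities by differentiating the same integral in two ways.

\begin{lemma}\label{lemma:identities}
The first two moments of $Y$ satisfy:
\begin{align}
\nabla_{x}\ln F(x)&=-\E(Y)\Omega,\label{eq:first}\\
R^{2}&=m+\E(Y)\Omega(x-\mu)^{T}.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:identities}]
After a translation, we may take $\mu=0$. For every $t>0$, the substitution $y=x-tu$ gives:
\begin{equation}\label{eq:key}
F(x)=t^{m}\int_{u\geq0}f(x-tu)\,du.
\end{equation}
Locally uniformly in $(x,t,\Sigma)$, each derivative of the integrand is bounded by $Ke^{-\varepsilon\|u\|_{2}^{2}}$ for some $K,\varepsilon>0$, so we may differentiate under the integral sign. Recall that $\nabla f(y)=-f(y)\,y\Omega$. At $t=1$, the derivatives of (\ref{eq:key}) with respect to $x$ and $t$ are, respectively:
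\begin{align*}
\nabla_{x}F(x)&=-\int_{u\geq0}(x-u)\Omega\,f(x-u)\,du=-F(x)\,\E(Y)\Omega,\\
0&=mF(x)+\int_{u\geq0}(x-u)\Omega u^{T}f(x-u)\,du
=F(x)\left(m+\E\left(Y\Omega(x-Y)^{T}\right)\right).
\end{align*}
Division by $F(x)$ gives (\ref{eq:first}) and (\ref{eq:second}).
\end{proof}

\section{Bounds}\label{sec:bounds}

\subsection{Gradient of log-probabilities}

In this section, we prove the linear growth of the gradient.

\begin{lemma}\label{lemma:gradient}
We have $R\leq r+\sqrt{m}$ and
\begin{equation}\label{eq:main}
\left\|\nabla_{x}\ln F(x)\right\|_{1}\leq S\,\|x-\mu\|_{\infty}+\sqrt{mS}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:gradient}]
Since $\|\E(Y)\|_{\Omega}\leq\E\|Y\|_{\Omega}\leq R$, the formulas (\ref{eq:second}) and (\ref{eq:a1}) imply $R^{2}\leq m+rR$. Hence:
\begin{equation}\label{eq:root}
R\leq\frac{r+\sqrt{r^{2}+4m}}{2}\leq r+\sqrt{m}.
\end{equation}
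By (\ref{eq:first}) and (\ref{eq:a3}), the left-hand side of (\ref{eq:main}) is at most $\sqrt{S}R\leq\sqrt{S}\,r+\sqrt{mS}$. By (\ref{eq:a2}), we have $r\leq\sqrt{S}\,\|x-\mu\|_{\infty}$.
\end{proof}

For a standard normal variable and $x=-r$, the formulas (\ref{eq:first}) and (\ref{eq:root}) give $\phi(r)/\Phi(-r)\leq(r+\sqrt{r^{2}+4})/2$, which is the inequality of \citet{Birnbaum1942}.

\subsection{Recursive constant}

Lemma \ref{lemma:gradient} already gives an inequality of the form (\ref{eq:target}), with the constant $\max(S,\sqrt{mS})$. In this section, we check that it also gives the particular constant of \citet{DPa}.

Call an index $i$ \emph{isolated} if $\Sigma_{ij}=0$ for all $j\neq i$, which includes the case $m=1$. Their constant is $C_{m}(\Sigma)=\sum_{i=1}^{m}c_{i}$, where:
\begin{align}
c_{i}&=
\begin{cases}
\max\left(1/\Sigma_{ii},\,1/\sqrt{\Sigma_{ii}}\right), & \text{if } i \text{ is isolated},\\[4pt]
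2\exp\left(\dfrac{1.5\ln2}{M_{i}\Sigma_{ii}}\right)\left(1+\dfrac{M_{i}}{\ln2}\right), & \text{otherwise},
\end{cases}\label{eq:ci}\\
M_{i}&=\|b^{(i)}\|_{1}\,C_{m-1}\left(\Sigma_{c}^{(i)}\right)\left(1+\|b^{(i)}\|_{2}\right).
\end{align}

\begin{lemma}\label{lemma:recursive}
For every $x\in\mathbb{R}^{m}$, we have:
\begin{equation}\label{eq:full}
\left\|\nabla_{x}\ln F(x)\right\|_{1}\leq C_{m}(\Sigma)\left(1+\|x-\mu\|_{\infty}\right).
\end{equation}
Since $\|\cdot\|_{\infty}\leq\|\cdot\|_{2}\leq\|\cdot\|_{1}$, this implies (\ref{eq:target}).
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:recursive}]
First, we show by induction on $m$ that
\begin{equation}\label{eq:compare}
c_{i}=\max(s_{i},\sqrt{s_{i}})\ \text{ if } i \text{ is isolated},\qquad
c_{i}\geq1+s_{i}\ \text{ otherwise},
\end{equation}
and hence $C_{m}(\Sigma)\geq S(\Sigma)$. An isolated index has $s_{i}=1/\Sigma_{ii}$, which settles this case and, with it, $m=1$. For any other index, write $b=b^{(i)}$ and $Q=(\Sigma_{c}^{(i)})^{-1}$. Block inversion of $\Sigma$ gives $\Omega_{i,-i}=-bQ$ and $\Omega_{ii}=1/\Sigma_{ii}+bQb^{T}$. By the induction hypothesis, $\|bQ\|_{1}\leq\|b\|_{1}S(\Sigma_{c}^{(i)})\leq\|b\|_{1}C_{m-1}(\Sigma_{c}^{(i)})$. Therefore:
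\begin{equation*}
s_{i}\leq\frac{1}{\Sigma_{ii}}+\|bQ\|_{1}\left(1+\|b\|_{2}\right)\leq\frac{1}{\Sigma_{ii}}+M_{i}.
\end{equation*}
Applying $e^{z}\geq1+z$ in (\ref{eq:ci}), we obtain (\ref{eq:compare}):
\begin{equation*}
c_{i}\geq\left(1+\frac{\ln2}{M_{i}\Sigma_{ii}}\right)\left(1+\frac{M_{i}}{\ln2}\right)
\geq1+\frac{1}{\Sigma_{ii}}+M_{i}\geq1+s_{i}.
\end{equation*}

Next, let each isolated index form its own block, and collect the remaining indices, if any, into one further block. Then $\Sigma$ and $\Omega$ are block diagonal, and $F$ is the product of the distribution functions of the blocks. For a block $B$, put $S_{B}=\sum_{i\in B}s_{i}$. Lemma \ref{lemma:gradient}, applied to this block, gives:
\begin{equation*}
\sum_{i\in B}\left|\frac{\partial\ln F(x)}{\partial x_{i}}\right|
\leq\max\left(S_{B},\sqrt{|B|S_{B}}\right)\left(1+\|x-\mu\|_{\infty}\right).
\end{equation*}
By (\ref{eq:compare}), the maximum equals $c_{i}$ if $B$ consists of an isolated index $i$. For the remaining block, it is at most $|B|+S_{B}\leq\sum_{i\in B}c_{i}$. Summation over the blocks gives (\ref{eq:full}).
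\end{proof}

The passage to $C_{m}(\Sigma)$ may lose a great deal. Let $m=2$, with unit variances and correlation $\rho\in(0,1)$. Then $M_{i}=\rho/(1-\rho)$, so $C_{2}(\Sigma)\geq4\cdot2^{1.5(1-\rho)/\rho}$, which diverges as $\rho\to0$. In contrast, $S=2/(1-\rho)$ tends to $2$.

\subsection{Second derivatives and derivatives with respect to covariances}

In this section, we show that the same estimate of $R$ gives Lemma 6.2.2 of \citet{DPa}, whose proof and constant are omitted there. For $i\neq j$, the elements $\Sigma_{ij}$ and $\Sigma_{ji}$ are varied together.

\begin{lemma}\label{lemma:secondorder}
For all $i,j\in\{1,\dots,m\}$, we have:
\begin{equation}
\max\left(\left|\frac{\partial^{2}\ln F(x)}{\partial x_{i}\partial x_{j}}\right|,
\left|\frac{\partial\ln F(x)}{\partial\Sigma_{ij}}\right|\right)
\leq S(1+m+S)\left(1+\|x-\mu\|_{2}\right)^{2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:secondorder}]
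Again take $\mu=0$. Direct differentiation of the density gives:
\begin{equation*}
\frac{\partial^{2}f(y)}{\partial y_{i}\partial y_{j}}
=\left(1+\mathbb{I}(i=j)\right)\frac{\partial f(y)}{\partial\Sigma_{ij}}
=\left((y\Omega)_{i}(y\Omega)_{j}-\Omega_{ij}\right)f(y).
\end{equation*}
Put $V=Y\Omega$. Differentiating (\ref{eq:key}) with $t=1$ and using (\ref{eq:first}), we get:
\begin{equation*}
\frac{\partial^{2}\ln F(x)}{\partial x_{i}\partial x_{j}}=\text{Cov}(V_{i},V_{j})-\Omega_{ij},
\qquad
\frac{\partial\ln F(x)}{\partial\Sigma_{ij}}=\frac{\E(V_{i}V_{j})-\Omega_{ij}}{1+\mathbb{I}(i=j)}.
\end{equation*}
By (\ref{eq:a3}), we have $\E(V_{k}^{2})\leq SR^{2}$ for every $k$, and clearly $|\Omega_{ij}|\leq S$. By the Cauchy--Schwarz inequality, both derivatives are therefore at most $S(1+R^{2})$ in absolute value. Finally, (\ref{eq:root}) and (\ref{eq:a2}) give $R\leq\sqrt{m+S}\left(1+\|x\|_{2}\right)$.
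\end{proof}

For the second derivatives with respect to $x$, the stronger estimate $\|\nabla_{x}^{2}\ln F(x)\|_{2}\leq\|\Omega\|_{2}$ is available if log-concavity is used \citep[Lemma 8]{DPb}.

\section{Conclusion}\label{sec:conclusion}

We have derived the gradient bound of \citet{DPa}, including its constant, from the inequality $R^{2}\leq m+rR$, which comes from the invariance of an orthant under dilations. The same inequality covers their bounds on the second derivatives and on the derivatives with respect to the covariances. The coefficients in Lemmas \ref{lemma:gradient} and \ref{lemma:secondorder} are continuous in $\Sigma$. These bounds are thus uniform over compact sets of positive definite matrices, which is the form needed in the asymptotic theory of maximum-likelihood estimators.

\end{document}
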